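# AUC: Statistically Consistent and More Discriminating than Accuracy for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Huang and Zhang compared AUC with accuracy through a degree of consistency **C** and a degree of discriminancy **D**. They showed that $\mathbf C>1/2$ and $\mathbf D>1$ for two balanced classes, and left multiple classes open. We prove both inequalities for any number $c$ of classes and any class proportions, once the number $N$ of testing examples is large. No model for the probability estimates is assumed. We bound **C** by an explicit constant above $1/2$ and show that **D** grows at least like $\sqrt N$. For balanced classes, the consistency bound is asymptotically sharp in $c$, and the worst-case growth exponent of **D** is $1/2+\Theta(1/c)$. For uniformly random probability estimates and $c\ge3$, both inequalities hold for every $N\ge30$.

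## 1 Introduction

A classifier usually gives each testing example a vector of class probabilities. Accuracy looks only at the largest entry of each vector. AUC, the area under the ROC curve, looks at how the entries rank the examples. A user who replaces accuracy by AUC would like the two measures to agree more often than not, and would like AUC to separate more pairs of classifiers.

Ling, Huang and Zhang [Ling *et al.*, 2003] made these requirements precise. Their main theorem states that both are met when there are two classes of equal size and the ranked list is cut in the middle. They proposed unbalanced and multiple classes as future work. Huang and Ling [2005] studied these cases experimentally, using the multiclass AUC of [Hand and Till, 2001]. For two classes, Cortes and Mohri [2003] computed the mean and variance of AUC at a fixed error rate. We know of no earlier proof of either requirement for three or more classes.

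Why are more classes harder? With two classes, both measures are read from one ranked list. With more, AUC compares different examples within each of several lists, while accuracy compares different lists at one example. We show that the constraint that probabilities sum to one links the lists strongly enough to give both requirements.

The result improves on [Ling *et al.*, 2003] in three ways. First, it covers any number of classes, any class proportions and any proportions of predicted labels. Second, it replaces the thresholds $1/2$ and $1$ by a larger constant and a growing power of $N$. Third, it comes with constructions showing that, as the number of classes grows, neither bound can be essentially improved. The general result needs $N$ to be large, and Section 3 shows that such a condition cannot be dropped. For random probability estimates we also give a result that holds at small sizes.

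Our tools include the combinatorial central limit theorem [Hoeffding, 1951] and the Fourier method of [Halász, 1977]. Anti-concentration for permutation sums has recently been studied in [Do *et al.*, 2025; Berger *et al.*, 2026; Hunter *et al.*, 2026]. Here we must also exploit the special structure of ranks of probabilities, and deal with the fact that unbalanced multiclass AUC is quadratic in the labels.

## 2 Criteria for Comparing Evaluation Measures for Multiclass Classifiers

We first recall the two measures, and then state the criteria and the theorems.

### 2.1 AUC vs Accuracy

There are $N$ examples and $c\ge2$ classes. Example $x$ has label $y(x)$, and class $i$ has $n_i\ge1$ examples. A classifier outputs a *table* $p$, an $N\times c$ array of nonnegative numbers whose rows sum to 1. We assume that no column contains a tie and that each row has a unique largest entry. The column $h(x)$ of that entry is the prediction for $x$. Accuracy and the Hand–Till AUC are

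$$acc=\frac{\#\{x:h(x)=y(x)\}}{N},$$

$$AUC=\frac1{c(c-1)}\sum_{i\ne j}\frac{\#\{(x,z):y(x)=i,\ y(z)=j,\ p(x,i)>p(z,i)\}}{n_in_j}.\tag{1}$$

For $c=2$ this is the usual AUC. As an example, Table 1 with labels $(1,3,2)$ has accuracy $1/3$ and AUC $(2+1+0)/6=1/2$.

| Example | Class 1 | Class 2 | Class 3 |
|---|---|---|---|
| 1 | 0.5 | 0.3 | 0.2 |
| 2 | 0.2 | 0.5 | 0.3 |
| 3 | 0.3 | 0.2 | 0.5 |

Table 1: Probability estimates for three classes

### 2.2 Statistical Consistency and Discriminancy of Two Measures

**Definition 1 (Domain)** *A domain $\Psi$ is a probability distribution on tables that is invariant under permutations of the rows. It is $\varepsilon$-regular if, for every $i$, we have $n_i\ge\varepsilon N$ and all tables in $\Psi$ predict class $i$ the same number $m_i\ge\varepsilon N$ of times. It is balanced if moreover $n_i=m_i=N/c$ for every $i$.*

Any finite set of tables closed under row permutations is a domain under the uniform distribution. For $c=2$, a balanced domain gives equal weight to all ranked lists and cuts each in the middle. This is exactly the setting of [Ling *et al.*, 2003].

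**Definition 2 ([Ling *et al.*, 2003])** *Draw two tables independently from $\Psi$, and let $\Delta AUC$ and $\Delta acc$ be the differences of their measures. The degrees of consistency and discriminancy are*

$$\mathbf C=\frac{\Pr(\Delta AUC\cdot\Delta acc>0)}{\Pr(\Delta AUC\cdot\Delta acc\ne0)},\qquad \mathbf D=\frac{\Pr(\Delta AUC\ne0,\ \Delta acc=0)}{\Pr(\Delta AUC=0,\ \Delta acc\ne0)},$$

*where $\mathbf D=\infty$ is allowed. AUC is statistically consistent and more discriminating than accuracy if $\mathbf C>1/2$ and $\mathbf D>1$.*

Put $\nu_i=n_i/N$, $\mu_i=m_i/N$, $\nu_*=\min_i\nu_i$ and $\mu_*=\min_{i\ne j}\mu_i\mu_j$. Define

$$\tau^2=\sum_i\nu_i\mu_i(1-\nu_i-\mu_i)+\Big(\sum_i\nu_i\mu_i\Big)^2,\qquad \rho=\frac{\mu_*}{\tau}\sqrt{\frac{12\nu_*}{c}}.$$

For a balanced domain, $\rho=\sqrt{12}/(c^2\sqrt{c-1})$. The symbols $O$, $\Omega$ and $o$ refer to $N\to\infty$ and are uniform once $\varepsilon$ is fixed. Note that $c\le1/\varepsilon$.

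**Theorem 1** *Every $\varepsilon$-regular domain has $\mathbf C\ge\frac12+\frac1\pi\arcsin\rho-o(1)$, and $\rho\ge6\varepsilon^3$.*

**Theorem 2** *Every $\varepsilon$-regular domain has $\mathbf D=\Omega(N^{1/2})$. If $n_1=\dots=n_c$, then $\mathbf D=\Omega(N^{1/2+1/(2c-2)})$.*

Thus $\mathbf C>1/2$ and $\mathbf D>1$ on every $\varepsilon$-regular domain with $N\ge N_0(\varepsilon)$. The next theorem shows how little room these bounds leave.

**Theorem 3** *(a) For every $c\ge3$ there are balanced domains with $N\to\infty$ and $\mathbf C\le\frac12+\frac{1+A/c^2}{\pi}\arcsin\rho+o(1)$, where $A$ is an absolute constant.*

*(b) For every $c\ge18$ there are balanced domains with $N\to\infty$ and $\mathbf D=O(N^{1/2+4/(c-9)})$.*

The last theorem places no condition on the class proportions or on the predictions.

**Theorem 4** *Let the rows be independent, with a common density on the probability simplex that is symmetric in the classes. Then $\mathbf C>1/2$ for all class sizes. If the density is uniform, $c\ge3$ and $N\ge30$, then $\mathbf D\ge(N+3)/(6\sqrt N)>1$.*

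## 3 Numerical Illustration on AUC and Accuracy

Consider the balanced domain formed by the six row permutations of Table 1. Permuting the rows is equivalent to permuting the labels, so Table 2 lists all cases.

| Labels | 123 | 132 | 213 | 321 | 231 | 312 |
|---|---|---|---|---|---|---|
| $AUC$ | 1 | 1/2 | 1/2 | 1/2 | 1/2 | 0 |
| $acc$ | 1 | 1/3 | 1/3 | 1/3 | 0 | 0 |

Table 2: A counterexample with three classes

One pair is separated only by AUC, and three pairs only by accuracy. Hence $\mathbf D=1/3$, and the binary theorem does not extend to all balanced multiclass domains of every size.

Table 3 evaluates Theorems 1 and 2 for balanced domains.

| $c$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Limiting lower bound on **C** | 5/6 | 0.587 | 0.539 | 0.522 | 0.503 |
| Lower bound on the order of **D** | $N$ | $N^{3/4}$ | $N^{2/3}$ | $N^{5/8}$ | $N^{5/9}$ |

Table 3: Guarantees for large balanced domains

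## 4 Formal Proof

By invariance, we may first draw a table and then draw the labelling $y$ uniformly among those with class sizes $n_i$. In Lemmas 1 to 8 the table is fixed, $y$ is random, all $n_i\ge\varepsilon N$, and $N$ is large.

Let $r_i(x)\in\{1,\dots,N\}$ be the increasing rank of row $x$ in column $i$. Put

$$s_i(x,z)=\operatorname{sgn}(r_i(x)-r_i(z)),\qquad \omega_i=1/n_i,$$

$$v_i(x)=\frac1N\sum_zs_i(x,z)=\frac{2r_i(x)-N-1}{N},\qquad u_i(x)=v_i(x)-\frac1c\sum_kv_k(x).$$

We work with $T=N\cdot acc$ and

$$W=2c(c-1)\big(AUC-\tfrac12\big)=\sum_{x,z}\omega_{y(x)}\omega_{y(z)}s_{y(x)}(x,z).\tag{2}$$

Pairs with equal labels cancel in this sum.

Write $\operatorname{osc}$ for the largest entry of a vector minus its smallest entry. Two rows $x\ne z$ have the same sum, so the differences $r_i(x)-r_i(z)$ take both signs. Therefore

$$\operatorname{osc}\big(r_i(x)-r_i(z)\big)_i>|r_1(x)-r_1(z)|.\tag{3}$$

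For an array $f(x,i)$ let $S_f=\sum_xf(x,y(x))$, and let

$$\tilde f(x,i)=f(x,i)-\sum_k\nu_kf(x,k)-\frac1N\sum_zf(z,i)+\frac1N\sum_{z,k}\nu_kf(z,k).$$

**Lemma 1 ([Hoeffding, 1951])** *We have $\operatorname{Cov}(S_f,S_g)=\frac1{N-1}\sum_{x,i}n_i\tilde f(x,i)g(x,i)$. In particular, $\operatorname{Var}S_f\le\frac1{N-1}\sum_{x,i}n_if(x,i)^2$. Along any sequence with $\max\tilde f^2/\operatorname{Var}S_f\to0$, the standardized $S_f$ converges in law to the standard normal.*

Call a pair $\{x,z\}$ *mutual* if $s_{h(x)}(x,z)=s_{h(z)}(z,x)=1$, that is, if each row beats the other in its own predicted column. Let $M$ be the number of mutual pairs. Lemma 2 is the source of the agreement between the two measures.

**Lemma 2** *$\sum_xu_{h(x)}(x)=2M/N$, and $M\ge\mu_*N^2$.*

**Proof:** In any pair, a row whose maximum is at least that of the other row wins in its own predicted column. So $s_{h(x)}(x,z)+s_{h(z)}(z,x)$ is 2 for a mutual pair and 0 otherwise. Summing gives $\sum_xv_{h(x)}(x)=2M/N$. The identity follows because $\sum_xv_k(x)=0$ for every $k$.

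Now take rows $x_1,\dots,x_c$ with $h(x_i)=i$, and let $x_k$ have the largest maximum. If no pair $\{x_k,x_i\}$ were mutual, then $p(x_k,i)\ge p(x_i,i)>1/c$ for every $i$. Row $x_k$ would then sum to more than 1. So some pair is mutual.

Choose each $x_i$ uniformly among the rows predicted as $i$. A given mutual pair is chosen with probability at most $1/(\mu_*N^2)$. Hence $1\le M/(\mu_*N^2)$. □

Lemma 3 is a projection argument of the usual kind for rank statistics.

**Lemma 3** *Let $\Lambda=c\sum_x\omega_{y(x)}u_{y(x)}(x)$. Then $E\Lambda=0$, $E(W-\Lambda)^2=O(N^{-2})$, and*

$$\operatorname{Cov}(\Lambda,T)=\frac{2cM}{N(N-1)},\qquad \operatorname{Var}T=\frac{N^2\tau^2}{N-1},$$

$$\operatorname{Var}\Lambda=\frac{c^2}{N-1}\sum_{x,i}\omega_iu_i(x)^2\le\frac{c^3}{3(N-1)\nu_*}.$$

**Proof:** The array $f(x,i)=c\,\omega_iu_i(x)$ satisfies $\tilde f=f$. For $g(x,i)=\mathbf 1[h(x)=i]$, expansion gives $\frac1N\sum_{x,i}\nu_i\tilde g(x,i)^2=\tau^2$. The mean, variances and covariance now follow from Lemmas 1 and 2. The last inequality uses $\sum_iu_i(x)^2\le\sum_iv_i(x)^2$ and $\sum_xv_i(x)^2=(N^2-1)/(3N)$.

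Put $\xi_i(x)=\omega_i\mathbf 1[y(x)=i]-1/N$. Then $\xi_i(x)=O(1/N)$ and $\sum_x\xi_i(x)=0$. Equation 2 becomes

$$W=\sum_{i,j}\sum_{x\ne z}s_i(x,z)\Big(\frac1N+\xi_i(x)\Big)\Big(\frac1N+\xi_j(z)\Big)=\Lambda+\sum_{i,j}\sum_{x\ne z}s_i(x,z)\xi_i(x)\xi_j(z).$$

Fix $i,j$ and expand the expected square of the last inner sum.

- In the terms with four distinct rows, the product of the $\xi$'s has a common expectation. These terms cancel because $s_i$ is antisymmetric.
- There are $O(N^3)$ terms with three distinct rows. In each, some row occurs only once. Given the labels of the other two rows, its factor has mean $O(N^{-2})$, because each $\xi_k$ sums to zero. So each term is $O(N^{-5})$.
- There are $O(N^2)$ terms with two distinct rows, each $O(N^{-4})$.

The total is $O(N^{-2})$. □

**Theorem 1** *Every $\varepsilon$-regular domain has $\mathbf C\ge\frac12+\frac1\pi\arcsin\rho-o(1)$, and $\rho\ge6\varepsilon^3$.*

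**Proof:** Consider the vector $(\sqrt N\Lambda,(T-ET)/\sqrt N)$. Up to the common factor $N/(N-1)$, its covariance is at least $2c\mu_*$, its first variance is at most $c^3/(3\nu_*)$, and its second variance is $\tau^2$. Hence its correlation is at least $\rho$. By Cauchy–Schwarz, both variances are bounded away from zero. Since $\tau^2$ is at most the variance of an indicator, $\tau\le1/2$, and so $\rho\ge2\sqrt{12}\,\varepsilon^3\ge6\varepsilon^3$.

Fix two tables of the domain and label them independently, marking the second by primes. Both have $ET=\sum_im_in_i/N$. Covariance matrices add, so $(\sqrt N(\Lambda-\Lambda'),(T-T')/\sqrt N)$ is centred and has correlation at least $\rho$.

Take any sequence of such pairs of tables with $N\to\infty$. Pass to a subsequence on which $\rho$ and both covariance matrices converge. A fixed linear combination of $\sqrt N\Lambda$ and $T/\sqrt N$ is an $S_f$ with entries $O(N^{-1/2})$. By Lemma 1 it is asymptotically normal after centring, possibly with variance zero. By the Cramér–Wold device and Lemma 3,

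$$\big(\sqrt N(W-W'),\ (T-T')/\sqrt N\big)$$

converges to a centred normal vector with positive variances and correlation $\rho'\ge\lim\rho$. The coordinates of such a vector have the same sign with probability $\frac12+\frac1\pi\arcsin\rho'$, by Sheppard's formula.

The sequence was arbitrary. Hence $\Pr((W-W')(T-T')>0)\ge\frac12+\frac1\pi\arcsin\rho-o(1)$, uniformly in the two tables. Averaging over the tables bounds the numerator of **C**, and its denominator is at most 1. □

The same limit shows that the denominator tends to 1. So for the domain formed by the row permutations of a single table,

$$\mathbf C=\tfrac12+\tfrac1\pi\arcsin\operatorname{Corr}(\Lambda,T)+o(1).\tag{4}$$

We turn to discriminancy. The task is to bound $\operatorname{atom}(W)=\max_w\Pr(W=w)$. Let $\|\theta\|$ be the distance from $\theta$ to the nearest integer, and let $\lambda$ be Lebesgue measure on $\mathbb R/\mathbb Z$. For an integer array $f$ put $\varphi(\theta)=Ee^{2\pi\sqrt{-1}\,\theta S_f}$. Fourier inversion gives $\operatorname{atom}(S_f)\le\int|\varphi|\,d\lambda$. The atom bounds in the next two lemmas extend to rational arrays by scaling.

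Lemma 4 is a standard switching argument. Part (b) is a form of an inequality of [Roos, 2022].

**Lemma 4** *Let $f$ be an integer array.*

*(a) Take $1\le k\le\varepsilon N/4$ disjoint pairs of rows $(x_t,z_t)$, and classes $i_t\ne j_t$. Suppose that all the numbers*

$$d_t=f(x_t,i_t)-f(x_t,j_t)-f(z_t,i_t)+f(z_t,j_t)$$

*are nonzero. Then $\operatorname{atom}(S_f)=O(k^{-1/2})$.*

*(b) For $i\ne j$ and $a(x)=f(x,i)-f(x,j)$,*

$$|\varphi(\theta)|\le\exp\Big(-\Omega(1/N)\sum_{x,z}\|\theta(a(x)-a(z))\|^2\Big).$$

**Proof:** Allow the $d_t$ to be arbitrary for the moment. Call pair $t$ active if its two labels are $i_t$ and $j_t$ in some order. Given the set of active pairs and all other labels, these orders are independent and uniform. Hence

$$|\varphi(\theta)|\le E\prod_{t\text{ active}}|\cos\pi\theta d_t|.$$

Given the labels of the earlier pairs, each class has at least $\varepsilon N/2$ labels left. So pair $t$ is active with conditional probability at least $\varepsilon^2/2$. Since $|\cos\pi u|\le1-\|u\|^2$,

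$$|\varphi(\theta)|\le\exp\Big(-\frac{\varepsilon^2}2\sum_t\|\theta d_t\|^2\Big).$$

For (a), Hölder's inequality bounds the integral by $\int e^{-\varepsilon^2k\|\theta\|^2/2}d\lambda=O(k^{-1/2})$. For (b), fix $\theta$ and choose $\lfloor\varepsilon N/4\rfloor$ disjoint pairs for which $\sum_t\|\theta d_t\|^2$ is at least its average over all choices. □

Lemma 5 follows the method of [Halász, 1977]. It uses the inequality $\lambda(A+B)\ge\min(1,\lambda(A)+\lambda(B))$ for nonempty compact subsets of $\mathbb R/\mathbb Z$ [Kneser, 1956].

**Lemma 5** *Let $a$ be as in Lemma 4(b), let $X$ be a nonempty set of rows, and let $0<\delta\le1$. Put*

$$Z=\#\{(x,z)\in X^2:a(x)=a(z)\},\qquad\gamma=\frac Z{|X|^2},\qquad H(\theta)=\frac1{|X|^2}\sum_{x,z\in X}\|\theta(a(x)-a(z))\|^2.$$

*(a) $\lambda\{H\le\delta/40\}\le\gamma/(1-\delta/2)$.*

*(b) If $|X|^2-Z\ge\delta N^2$, then $\operatorname{atom}(S_f)=O(ZN^{-5/2})$, with a constant depending also on $\delta$.*

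**Proof:** (a) The function $\big||X|^{-1}\sum_{x\in X}e^{2\pi\sqrt{-1}\,\theta a(x)}\big|^2$ has integral $\gamma$ and is at least $1-2\pi^2H(\theta)$. Apply Markov's inequality.

(b) Here $\gamma\le1-\delta$, so the bound in (a) is less than 1. The function $\sqrt H$ is subadditive. So the $l$-fold sumset of $\{H\le\delta/(40l^2)\}$ lies in $\{H\le\delta/40\}$, and Kneser's inequality gives $\lambda\{H\le\delta/(40l^2)\}\le2\gamma/l$. Thus

$$\lambda\{NH\le t\}=O(\gamma\sqrt{t/N})\qquad(1\le t\le\delta N/40).$$

Lemma 4(b) gives $|\varphi|\le e^{-\Omega(NH)}$. Summing over the sets $\{t-1\le NH\le t\}$, we get $\int|\varphi|\,d\lambda=O(\gamma N^{-1/2})+e^{-\Omega(N)}$. Finally, $1/N\le\gamma\le Z/(\delta N^2)$. □

Unequal and equal class sizes need different arguments. In the unequal case, the quadratic part of $W$ helps to break ties.

**Lemma 6** *If the $n_i$ are not all equal, then $\operatorname{atom}(W)=O(1/N)$.*

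**Proof:** *Step 1: choice of rows and classes.* In each column, split the ranks into $4c$ intervals of length at most $\lceil N/(4c)\rceil$. There is a set $X$ of at least $N/(4c)^c$ rows that lie in a common interval in every column. At least half of the pairs $(x,z)\in X^2$ have $|r_1(x)-r_1(z)|\ge|X|/8$.

For such a pair, the numbers $u_k(x)-u_k(z)$ sum to zero and have oscillation $\Omega(1)$, by (3). So the numbers $\omega_k(u_k(x)-u_k(z))$ have oscillation $\Omega(1/N)$. Some two classes of different sizes realize at least half of this oscillation: if the two extreme classes have the same size, compare both with a class of another size. By pigeonhole, we can fix $i,j$ with $n_i\ne n_j$ such that $\Omega(N^2)$ pairs in $X^2$ satisfy

$$\big|\omega_i(u_i(x)-u_i(z))-\omega_j(u_j(x)-u_j(z))\big|=\Omega(1/N).\tag{5}$$

Call these pairs *far*.

*Step 2: conditional linearity.* Let $G$ be the set of rows labelled $i$ or $j$, and let $\mathcal F$ record $G$ and all labels outside $G$. For $\sigma\in\mathbb R^c$ define

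$$\beta(\sigma,k)=\omega_k\big[\omega_i(\sigma_i-\sigma_k)-\omega_j(\sigma_j-\sigma_k)\big],\qquad a(x)=\sum_w\beta(s(x,w),y(w)),$$

where $s(x,w)=(s_k(x,w))_k$. Since $\beta(\sigma,i)=\beta(\sigma,j)=\omega_i\omega_j(\sigma_i-\sigma_j)$, the function $a$ is determined by $\mathcal F$. For given $x\ne z$, put $\sigma(w)=s(x,w)-s(z,w)$, so that

$$a(x)-a(z)=\sum_w\beta(\sigma(w),y(w)).\tag{6}$$

Suppose $y(x)=i$ and $y(z)=j$. Exchanging these labels lowers $W$ by exactly (6). Indeed, by (2), each third row $w$ accounts for $\beta(\sigma(w),y(w))$. The pair $\{x,z\}$ accounts for $2\omega_i\omega_j(s_i(x,z)-s_j(x,z))$, which is the sum of the terms $w=x$ and $w=z$. Such exchanges connect all labellings with the same $\mathcal F$. So, given $\mathcal F$,

$$W=\text{constant}+\sum_{x\in G:\ y(x)=i}a(x).\tag{7}$$

*Step 3: many values of $a$ differ.* We have $Ea(x)=c(\omega_iu_i(x)-\omega_ju_j(x))$. By Lemma 1, the variance of (6) is $O(N^{-3})$. By (5) and Chebyshev's inequality, a far pair has $a(x)=a(z)$ with probability $O(1/N)$. So the expected number of far pairs with equal values is $O(N)$.

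The number of far pairs inside $G$ has mean $\Omega(N^2)$. Its variance is $O(N^3)$, because the events that two disjoint pairs lie in $G$ have nonpositive covariance. Apply Chebyshev's inequality to this count and Markov's inequality to the previous one. For some $\delta=\Omega(1)$, with probability $1-O(1/N)$, at least $\delta N^2$ pairs in $(X\cap G)^2$ have $a(x)\ne a(z)$.

On this event, apply Lemma 5(b) to (7), viewed as a two-class problem on $G$. This gives

$$\operatorname{atom}(W)\le O(1/N)+O(N^{-5/2})\sum_{x,z\in X}\Pr(a(x)=a(z)).\tag{8}$$

*Step 4: few values of $a$ coincide.* Fix $x\ne z$ in $X$ and put $d=|r_1(x)-r_1(z)|$. We claim that $\Pr(a(x)=a(z))=O(d^{-1/2})$.

Call a row $w$ *inert* if $\beta(\sigma(w),k)$ does not depend on $k$. Let $b$ be the number of rows that are not inert. We have

$$\beta(\sigma,k)-\beta(\sigma,i)=\omega_i\omega_j\omega_k\big[(n_j-n_k)\sigma_i+(n_k-n_i)\sigma_j+(n_i-n_j)\sigma_k\big].$$

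As $n_i\ne n_j$, for an inert row $\sigma_k(w)$ is an affine function of $n_k$. The same is then true of $\zeta=\sum_{w\text{ inert}}\sigma(w)$. It follows that

$$\operatorname{osc}\zeta\le4|\zeta_i-\zeta_j|.$$

To see this, note that both sides vanish if every inert $\sigma(w)$ is a constant vector. Otherwise some nonconstant affine function of $n_k$ takes all its values in $\{0,\pm1,\pm2\}$. This forces $\operatorname{osc}(n_k)_k\le4|n_i-n_j|$, which gives the inequality for every affine function of $n_k$.

Since $\sum_w\sigma_k(w)=2(r_k(x)-r_k(z))$, inequality (3) gives $\operatorname{osc}\zeta\ge2d-4b$. By (6), for every labelling,

$$|a(x)-a(z)|\ge\omega_i\omega_j\big(|\zeta_i-\zeta_j|-O(b)\big)\ge\omega_i\omega_j\big(d/2-O(b)\big).$$

So either $a(x)=a(z)$ is impossible, or $b=\Omega(d)$.

In the second case, note that at least $3N/4-c$ rows have $\sigma(w)=0$, by the choice of $X$. Pair $\min(b,\lfloor\varepsilon N/4\rfloor)$ rows that are not inert with such rows. For each pair, choose two classes on which $\beta(\sigma(w),\cdot)$ differs for the first row. Lemma 4(a), applied to (6), proves the claim.

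For each $x$, at most two rows $z$ have a given value of $d$. So the sum in (8) is $O(N^{3/2})$, and the lemma follows. □

Now let all $n_i$ be equal. By (2), $W$ is an increasing affine function of $S=\sum_xr_{y(x)}(x)$. Put

$$a_j=r_j-r_1,\qquad K=N^{1/(c-1)},\qquad q(\theta)^2=\frac1N\sum_{j=2}^c\sum_{x,z}\|\theta(a_j(x)-a_j(z))\|^2.$$

The function $q\ge0$ is even and subadditive. Apply Lemma 4(b) for each $j$ and take the geometric mean. The characteristic function of $S$ then satisfies

$$|\varphi(\theta)|\le e^{-\Omega(q(\theta)^2)}.\tag{9}$$

**Lemma 7** *(a) $q(\theta)=O(N^{3/2}\|\theta\|)$. If $\|\theta\|\le1/(4N)$, then also $q(\theta)=\Omega(N^{3/2}\|\theta\|)$.*

*(b) $\lambda\{q^2\le N/(160c^2)\}\le8c/K$.*

*(c) For every integer $1\le L\le N$, we have $L\le2c+40c\max_{t\in\mathbb Z}q(t/L)^2$.*

**Proof:** (a) Every difference $a_j(x)-a_j(z)$ has absolute value at most $2N$. This gives the upper bound. It also gives $\|\theta(a_j(x)-a_j(z))\|=\|\theta\|\,|a_j(x)-a_j(z)|$ when $\|\theta\|\le1/(4N)$.

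For $x\ne z$, some $r_j(x)-r_j(z)$ has the sign opposite to $r_1(x)-r_1(z)$. For this $j$ we have $|a_j(x)-a_j(z)|>|r_1(x)-r_1(z)|$. Summing the squares gives the lower bound.

(b) By the last observation, the $N$ vectors $(a_2(x),\dots,a_c(x))$ are distinct. Call a value of $a_j$ heavy if more than $2N/K$ rows take it. Each $a_j$ has fewer than $K/2$ heavy values. So at most $(K/2)^{c-1}\le N/2$ rows are heavy in every coordinate.

Hence, for some $j$, the set $X$ of rows whose $a_j$ is not heavy has size at least $N/(2c)$. For this $a_j$ and $X$ we have $\gamma\le4c/K$ and $H\le4c^2q^2/N$. Apply Lemma 5(a) with $\delta=1$.

(c) If $L$ does not divide $d$, then $\cos(2\pi td/L)$ has average zero over $t$ modulo $L$. So $\|td/L\|^2$ has average at least $1/(2\pi^2)>1/20$. Hence there is a row $z$ for which the set

$$Y=\{x:a_j(x)\not\equiv a_j(z)\pmod L\text{ for some }j\}$$

has size at most $20\max_tq(t/L)^2$.

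For a residue $e$ and $1\le j\le c$, let $A_j(e)=\{x:r_j(x)\equiv e+a_j(z)\pmod L\}$. Call $e$ clean if no $A_j(e)$ meets $Y$. At most $c|Y|$ residues are not clean. For clean $e$, all the $A_j(e)$ equal one nonempty set $A(e)$.

Suppose that $L>2c|Y|+2c$. Then we can choose $e$ so that $e$ and $e+1$ are clean and no $e+a_j(z)$ is congruent to $0$ or $N$. In every column $j$, moving up one rank is then a bijection from $A(e)$ to $A(e+1)$. Therefore

$$\sum_{x\in A(e)}p(x,j)<\sum_{x\in A(e+1)}p(x,j).$$

The rows sum to 1, so summing over $j$ gives $|A(e)|<|A(e+1)|$. This contradicts the bijection. □

**Lemma 8** *If all $n_i$ are equal, then $\operatorname{atom}(W)=O(1/(N\sqrt K))$.*

**Proof:** *Step 1: clusters.* By Lemma 7(a,b), we can take $\ell$ to be a small constant times $\sqrt N$, with two properties. First, $\lambda\{q\le2\ell\}=O(1/K)$. Second, $q(\theta)\le2\ell$ and $\|\theta\|\le1/(4N)$ together imply $\|\theta\|\le1/(16N)$.

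On $\{q\le\ell\}$, write $\theta\sim\theta'$ if $\|\theta-\theta'\|\le1/(4N)$. The second property makes this an equivalence relation. Call its classes *clusters*. Pick one point in each cluster. By Lemma 7(a), intervals of length $\Omega(1/N)$ around these points are disjoint and lie in $\{q\le2\ell\}$. So there are $O(N/K)$ clusters.

Fix $1\le t\le\ell/2$. Let $A=\{q\le t\}$, and let $B$ be the number of clusters that meet $A$. We will show that

$$B=O\big(t\sqrt{N/K}\big).\tag{10}$$

*Step 2: growth.* Put $k_0=\lfloor\ell/(2t)\rfloor$. For $k\le2k_0$, let $A_k$ be the $k$-fold sumset of $A$, with $A_0=\{0\}$. These sets increase with $k$, and $q\le kt\le\ell$ on $A_k$. Let $\Gamma_k$ be the set of clusters that meet $A_k$.

Now let $k$ be the least index below $k_0$ with $\Gamma_{k+1}=\Gamma_k$, or $k=k_0$ if there is none. We claim that

$$|\Gamma_{k+1}|\ge(k+1)B/3.\tag{11}$$

The argument is the usual one for the growth of balls along a shortest path in a graph. The claim is clear for $k=0$. Otherwise choose $\theta=\theta_1+\dots+\theta_k$, with all $\theta_u\in A$, whose cluster is not in $\Gamma_{k-1}$. Let $\theta^{(u)}$ be the sum of the first $u$ terms, for $0\le u\le k$. Each translate $\theta^{(u)}+A$ lies in $A_{k+1}$ and meets $B$ clusters.

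Suppose that $\theta^{(u)}+\alpha\sim\theta^{(v)}+\alpha'$, with $\alpha,\alpha'\in A$ and $v\ge u+3$. Then

$$\theta\sim\theta^{(u)}+\alpha-\alpha'+(\theta-\theta^{(v)})\in A_{k-1},$$

contrary to the choice of $\theta$. So the translates with $u=0,3,6,\dots$ meet disjoint sets of clusters, which proves (11).

If $k=k_0$, then (11) gives $B=O(t\sqrt N/K)$, and (10) holds.

*Step 3: the case $k<k_0$.* Adding one element of $A$ at a time shows that $\Gamma_m=\Gamma_k$ for $k\le m\le2k_0$. Let $L=|\Gamma_k|$, and choose representatives $\psi_1,\dots,\psi_L\in A_k$ of these clusters. Since $L=O(N/K)$, we have $L\le N$.

Let $\psi$ be one of the representatives. The points $\psi+\psi_u$ lie in $A_{2k}$ and are pairwise inequivalent. So there is a permutation $u\mapsto u'$ with

$$\psi+\psi_u\equiv\psi_{u'}+e_u\pmod 1,\qquad|e_u|\le1/(16N).$$

Also $q(e_u)\le3kt$, so $|e_u|=O(ktN^{-3/2})$ by Lemma 7(a). Summing the congruences over $u$ shows that $\psi^*=\psi-\frac1L\sum_ue_u$ is a multiple of $1/L$. By Lemma 7(a), $q(\psi^*)=O(kt)$.

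Different representatives are more than $1/(4N)$ apart, so they give different points $\psi^*$. Hence all $L$ multiples of $1/L$ arise in this way, and Lemma 7(c) gives $L=O((k+1)^2t^2)$. By (11),

$$B^2\le\frac{9L^2}{(k+1)^2}=O(t^2L)=O(t^2N/K).$$

This proves (10).

*Step 4: integration.* By Lemma 7(a), two points of $A$ in one cluster are $O(tN^{-3/2})$ apart. So (10) gives $\lambda\{q\le t\}=O(t^2/(N\sqrt K))$. By (9),

$$\operatorname{atom}(W)\le\sum_{t=1}^{\lfloor\ell/2\rfloor}e^{-\Omega((t-1)^2)}\lambda\{q\le t\}+e^{-\Omega(N)}=O\Big(\frac1{N\sqrt K}\Big).\qquad\square$$

**Theorem 2** *Every $\varepsilon$-regular domain has $\mathbf D=\Omega(N^{1/2})$. If $n_1=\dots=n_c$, then $\mathbf D=\Omega(N^{1/2+1/(2c-2)})$.*

**Proof:** Let $P_T=\Pr(T=T')$ and $P_W=\Pr(W=W')$, and let $P_0$ be the probability of both ties. Whenever $P_T>P_W$,

$$\mathbf D=\frac{P_T-P_0}{P_W-P_0}\ge\frac{P_T}{P_W}.\tag{12}$$

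The law of $T$ depends only on the $n_i$ and $m_i$, and its variance is $O(N)$. So half of its mass lies on $O(\sqrt N)$ integers, and Cauchy–Schwarz gives $P_T=\Omega(N^{-1/2})$. On the other hand, $P_W$ is at most the largest value of $\operatorname{atom}(W)$ over all tables. Lemmas 6 and 8 complete the proof. □

We next construct the tables for Theorem 3. Any real array $F$ with zero row sums gives probabilities $1/c+\eta F$, for small $\eta>0$, with the same ranks and predictions. So it is enough to construct such arrays.

Let $K$ now be any positive even integer and let $N=KL$. Let $g$ map the rows to $\{0,\dots,L-1\}$, splitting them into groups of size $K$. A *$g$-ranking* is a ranking $1+L\alpha(x)+g(x)$, where $\alpha$ maps each group bijectively onto $\{0,\dots,K-1\}$.

We use a theorem of [Hall, 1952]: any $K$ elements of $\mathbb Z/K\mathbb Z$ with sum zero are the termwise differences of two orderings of $\mathbb Z/K\mathbb Z$.

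**Lemma 9** *Let $w$ be an integer function on the rows with sum zero on each group. Suppose $|w|\le K^e$ for an integer $e\ge0$. Then $w$ is a sum of $2e+2$ functions, each nondecreasing along some $g$-ranking.*

**Proof:** Let $e=0$. Each group contains as many values $1$ as values $-1$. So $w=\mathbf 1_U-\mathbf 1_V$, where $U$ and $V$ each contain half of every group. Use one $g$-ranking that puts $U$ on top and one that puts $V$ at the bottom.

Let $e\ge1$. Hall's theorem gives maps $\alpha,\alpha'$, bijective on each group, with $w=\alpha-\alpha'+Kw_1$ for an integer function $w_1$. This function has zero group sums. Also $|w_1|<K^{e-1}+1$, so $|w_1|\le K^{e-1}$. The functions $\alpha$ and $-\alpha'$ are nondecreasing along the $g$-rankings given by $\alpha$ and $K-1-\alpha'$. Apply induction to $w_1$. □

**Theorem 3** *(a) For every $c\ge3$ there are balanced domains with $N\to\infty$ and $\mathbf C\le\frac12+\frac{1+A/c^2}{\pi}\arcsin\rho+o(1)$, where $A$ is an absolute constant.*

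*(b) For every $c\ge18$ there are balanced domains with $N\to\infty$ and $\mathbf D=O(N^{1/2+4/(c-9)})$.*

**Proof:** Each domain will consist of the row permutations of one table. Put $n=N/c$.

(a) In this part the $O$-constants are absolute. Form $c$ blocks of $n$ rows. In column $k$, give the rows of block $j$ the score

$$k+\frac1{j+1}\ \text{ if }k<j,\qquad j\ \text{ if }k=j,\qquad\frac1{j+1}\ \text{ if }k>j.$$

Then replace one score in each row by minus the sum of the others. Use column $c$ for the blocks $j<c$, and column 1 for block $c$. Break ties by a small perturbation with zero row sums.

Block $j$ is predicted as $j$. For $k<j$, block $j$ beats block $k$ in column $k$ unless $(k,j)=(1,c)$. So the mutual pairs are those between blocks 1 and $c$, and $M=n^2$. This is equality in Lemma 2.

In a column $1<k<c$, the position of block $j$ from the bottom is $c+1+k-j$, $j$ or $k-j$, according as $k<j$, $k=j$ or $k>j$. As $k$ runs from 1 to $c$, these expressions run through $1,\dots,c$, with $c+1-j$ replaced by $j$. So the positions in the columns $1<k<c$ sum to $c^2/2+O(c)$. It follows that $\sum_kv_k(x)=O(1)$ for every row. Hence

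$$\sum_{x,i}u_i(x)^2=\frac{c(N^2-1)}{3N}-O(N/c)=\frac{cN}3\big(1-O(c^{-2})\big).$$

For large $c$, Lemma 3 gives $\operatorname{Corr}(\Lambda,T)=(1+O(c^{-2}))\rho$, and (4) gives the claim. The finitely many remaining values of $c$ are covered by enlarging $A$.

(b) *The ranks.* Let $d=\lfloor(c-10)/8\rfloor$, let $K$ be a large multiple of $2c$, and put $L=K^d$ and $N=KL$. Index the rows by $(k,l)$, with $0\le k<K$ and $0\le l<L$. We use two groupings. The first is $g(k,l)=l$. The second, $g'$, agrees with $g$ except that $g'(0,l)=(l-1)\bmod L$.

Column 1 has scores $F_1(k,l)=2(Lk+l)-(N-1)$, which increase strictly along a $g$-ranking. Put $J_l=K(l+1)(L-1-l)$, so that $J_{-1}=J_{L-1}=0$. Define

$$w'(1,l)=J_l,\qquad w'(0,l)=-J_{l-1},\qquad w'(k,l)=0\ \text{ for }k\ge2,\qquad w=-F_1-w'.$$

The function $w'$ sums to zero on each $g'$-group. On the $g$-group $l$, both $w'$ and $-F_1$ sum to $K(L-1-2l)$, so $w$ sums to zero there. Both $|w|$ and $|w'|$ are at most $KL^2=K^{2d+1}$.

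By Lemma 9, $-F_1$ is a sum of $8d+8\le c-2$ functions, each nondecreasing along a $g$-ranking or a $g'$-ranking. Use them, with these rankings, as columns $2,\dots,8d+9$. Give the remaining columns zero scores and the ranking of column 1.

Add a small positive multiple of its ranking to each column $i\ge2$, and subtract the total from column 1. The rows still sum to zero, and every column $F_i$ now increases strictly along its ranking $r_i$. Note that $r_c=r_1$.

*The predictions.* Consider assignments $h$ of $n$ rows to each class. After a small generic perturbation with zero row sums, a unique such $h$ maximizes $\sum_xF_{h(x)}(x)$. Give the arc from class $i$ to class $j$ the weight

$$e_{ij}=\min_{x:\,h(x)=i}\big(F_i(x)-F_j(x)\big).$$

By uniqueness, every directed cycle has positive weight. Shortest-path distances for slightly reduced weights give numbers $b_i$ with $b_j-b_i<e_{ij}$. Normalize them to sum to zero and add $b_i$ to column $i$. The ranks are unchanged, and the predictions are now $h$. So the domain is balanced.

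*The ties.* We have $g'(k,l)=l-\mathbf 1[k=0]+L\,\mathbf 1[k=l=0]$. Hence every rank has the form

$$r_i(x)=1+g(x)+Lf_1(x,i)-f_2(x,i),$$

where $f_1\in\{0,\dots,K\}$, $f_2\in\{0,1\}$, and $f_2$ vanishes outside $L$ rows. So $S$ is a constant plus $LS_{f_1}-S_{f_2}$.

By Lemma 1, $\operatorname{Var}S_{f_1}=O(NK^2)$ and $\operatorname{Var}S_{f_2}=O(L)$. Half of the mass of $S$ therefore lies on $O(K\sqrt{NL})=O(N\sqrt K)$ values. By Cauchy–Schwarz, $P_W=\Omega(1/(N\sqrt K))$.

It remains to check that accuracy breaks many of these ties. Condition on the set $G$ of the $2n$ rows labelled 1 or $c$, and on all other labels. This fixes $S$, because $r_1=r_c$. The set $G$ contains a row $z$ with $h(z)\ne1$. Except with probability $e^{-\Omega(N)}$, it also contains a row $x$ with $h(x)=1$.

These two rows have different labels with conditional probability at least $1/2$, and exchanging their labels then changes $T$. So no value of $T$ has conditional probability above $3/4$. Thus

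$$\Pr(W=W',\ T\ne T')\ge\tfrac14\big(P_W-e^{-\Omega(N)}\big)=\Omega\big(1/(N\sqrt K)\big).$$

Pairing rows predicted as 1 with rows predicted as 2 in Lemma 4(a) gives $P_T=O(N^{-1/2})$. Hence $\mathbf D=O(\sqrt{NK})$. Finally, $\sqrt K=N^{1/(2d+2)}\le N^{4/(c-9)}$. □

For the last theorem, the labels are fixed and the table is random. We use a monotonicity that is visible in (1): AUC does not decrease if a true-class entry rises or a wrong-class entry falls.

**Theorem 4** *Let the rows be independent, with a common density on the probability simplex that is symmetric in the classes. Then $\mathbf C>1/2$ for all class sizes. If the density is uniform, $c\ge3$ and $N\ge30$, then $\mathbf D\ge(N+3)/(6\sqrt N)>1$.*

**Proof:** *Consistency.* Describe row $x$ by three data: its set of entries, the relative order of its wrong classes, and the position $k_x\in\{1,\dots,c\}$ of its true class from the bottom. By symmetry these data are independent, and the last two are uniform. We have $T=\#\{x:k_x=c\}$. Raising $k_x$ by one exchanges the true-class entry with the next larger entry, so it cannot lower AUC.

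Draw the first two data for every row, a uniform ordering of the rows, and independent uniform numbers $k_x'\in\{1,\dots,c-1\}$. Let $A_t$ be the AUC obtained by taking $k_x=c$ in the first $t$ rows and $k_x=k_x'$ in the others. Then $A_t$ has the law of AUC given $T=t$, and $A_0\le\dots\le A_N$. For an independent copy $(A_t')$ and $t>t'$,

$$E\operatorname{sgn}(A_t-A'_{t'})\ge E\operatorname{sgn}(A_{t'}-A'_{t'})=0.\tag{13}$$

We show that this is strict for $(t,t')=(N,0)$. Take $x$ in class 1 and $z$ in class 2. With positive probability, $k_x'=k_z'=1$, class 2 is the lowest wrong class of $x$, and class 1 is the lowest wrong class of $z$. On this event, consider the comparisons $p(x,1)>p(z,1)$ and $p(z,2)>p(x,2)$. At $t=0$ one of them fails, namely that of the row with the smaller minimum. At $t=N$ both hold, since every row maximum exceeds $1/c$ and every row minimum is below $1/c$.

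Thus $\Pr(A_N>A_0)>0$. AUC takes finitely many values, so $\Pr(A_N>A_0=A_0')>0$, and (13) is strict for $(N,0)$. Summing (13) with the positive weights $\Pr(T=t)\Pr(T=t')$ gives $\mathbf C>1/2$.

*Discriminancy.* The variable $T$ is binomial with parameters $N$ and $1/c$. By Parseval's identity,

$$P_T=\int_0^1\Big(1-\frac{4(c-1)}{c^2}\sin^2\pi\theta\Big)^Nd\theta\ge\int_0^1\cos^{2N}\pi\theta\,d\theta=4^{-N}\binom{2N}N\ge\frac1{2\sqrt N}.$$

Let $x$ belong to a smallest class $i$, so that $m=N-n_i\ge2N/3$. Under the uniform density, $U=p(x,i)$ is independent of the ratios $p(x,j)/(1-U)$, $j\ne i$. Let $\mathcal G$ record these ratios and all other rows. By Jensen's inequality,

$$P_W\le E\sum_w\Pr(W=w\mid\mathcal G)^2.$$

The right side is the probability that AUC is unchanged when $U$ is replaced by an independent copy $U'$, with $\mathcal G$ kept fixed.

Given $\mathcal G$, AUC is nondecreasing in $U$. It increases strictly whenever $U$ passes one of the $m$ entries $p(z,i)$ with $y(z)\ne i$. These entries, $U$ and $U'$ are independent and have the same continuous law. So $U$ and $U'$ are adjacent among them with probability $2/(m+2)$, and $P_W\le3/(N+3)$. For $N\ge30$ this is less than $1/(2\sqrt N)$, and (12) completes the proof. □

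## 5 Conclusions

The theorem of Ling, Huang and Zhang extends to any number of classes and any class proportions. On every large regular domain, the degree of consistency is bounded away from $1/2$ and the degree of discriminancy grows at least like $\sqrt N$. For balanced classes, the worst-case limiting margin $\mathbf C-1/2$ is asymptotic to $(\sqrt{12}/\pi)\,c^{-5/2}$ as $c$ grows, and $1/2$ is the largest growth exponent of **D** that holds for every $c$. As in the original work, these statements concern domains in which all arrangements of the examples are equally likely.

Two questions remain open. We have not determined the exact worst-case exponent of **D** for a fixed $c\ge3$. We have also given an explicit threshold for $N$ only in the setting of Theorem 4, and a practical threshold for general domains would be useful.
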